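# Learning Rules for Dilation Networks: One-Pass Recall with a Sharp Error Bound at Each Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davidson and Hummer proved that their learning rule for a grayscale dilation network recalls $P$ noise-free training pairs after $3P-2$ iterations. The principal solution of minimax algebra needs only $P$ iterations. Both methods, however, can give a wrong output on every new pair. We present a rule for the same network which recalls all pairs seen so far after every iteration, and which makes at most $sn-s(s-1)/2$ errors at a node over any noise-free sequence. Here $n$ is the number of connections into the node and $s$ is the size of the support of the unknown template there. The bound depends neither on $P$ nor on the gray values, and it is exactly optimal among deterministic rules whose outputs are dilations by their current weights. A variant with $O(n)$ storage loses only a logarithmic factor. When randomization or other output functions are allowed, the optimal number of errors is of order $s\log n$, and we find the leading constants as $n\to\infty$. Noisy and corrupted data are also treated.

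## 1. Introduction

Morphology neural nets come from image algebra, where the sum of products in a classical node is replaced by a maximum of sums. A net with one layer of weights and identity activation functions computes

$$c_j=\bigvee_{i\in\mathcal N(j)}(a_i+w_{ji}),\tag{1.1}$$

where $\mathcal N(j)$ is the set of inputs connected to node $j$. We write $\mathbf c=\mathbf a\boxtimes\mathbf w$ for this generalized dilation. Davidson and Hummer [8] studied the learning of such a transform from pairs $(\mathbf a^k,\mathbf d^k)$, $k=0,\dots,P-1$, where $\mathbf d^k=\mathbf a^k\boxtimes\mathbf t$ for an unknown and possibly variant template $\mathbf t$. Their main result, Theorem 4 of [8], assumes cyclic presentation and a known lower bound on the finite template values. It states that their rule recalls all the pairs after $3P-2$ iterations, and this number is sharp for their rule.

If only iterations are counted, the best answer is known. The weights $\bigwedge_k(d_j^k-a_i^k)$ form the principal solution of Cuninghame-Green [7], on which the morphological associative memories of Ritter, Sussner and Díaz-de-León [15] are built. They recall the data after one pass. Later work treats max-plus regression [12], sparse solutions [17], subgradient training [9], and experiments with multiplicative updates [10].

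Recall of old pairs does not control the behavior of the net on the next one. We show in Section 3 that the rule of [8] and the principal solution can err forever, even at a node with two inputs. If the template takes only $G$ possible gray values, the general halving method [13] gives about $s\log_2(nG)$ errors, which is also unbounded as the gray scale is refined. We know of no earlier bound for this network that is independent of both the number of pairs and the gray scale.

For a node with $n$ connections, $s$ of which carry finite template values, put

$$B(n,s)=\sum_{r=1}^{s}(n-r+1)=sn-\frac{s(s-1)}2 .\tag{1.2}$$

Our main result (Theorems 2 and 3) is that one-pass recall can be combined with at most $B(n,s)$ errors, in any order of presentation and without a known threshold, and that no deterministic rule with outputs of the form (1.1) has a smaller worst-case bound. For example, a node with a $3\times3$ neighborhood errs at most 45 times, however long it is trained. Theorem 4 gives a version with linear storage. Theorem 5 determines the asymptotically optimal bounds for wider classes of rules, and Theorem 6 allows noise.

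Several ideas are borrowed from on-line learning. The error-counting model, the trees used for lower bounds, and the doubling of votes are Littlestone's [13]. Our proper rules correspond to Angluin's equivalence queries [2]. The count in Example 1 resembles the analysis of decision lists in [5], and Example 3 resembles on-line set cover [1]. Example 4 uses weighted majority [14] with splitting into weighted copies, as in Auer and Long [3]. The factor $1/2$ gained by randomization is familiar from [4] and from prediction with a perfect expert [6]. Small inconsistent sets of examples are used against proper learners in [11], as they are in Example 5. All the proofs we need are given in full.

Section 2 states the learning problem, and Section 3 develops the theory of a single node. Section 4 presents five learning rules with their convergence theorems. We close with some open questions.

## 2. The dilation net and its relation to on-line learning

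Each output node has its own weights and is trained separately. We therefore fix a node, drop the index $j$, and number its inputs $1,\dots,n$. Let $\mathbb R_{-\infty}=\mathbb R\cup\{-\infty\}$. Inputs lie in $\mathbb R^n$, weights lie in $\mathbb R_{-\infty}^n$, and

$$\mathbf a\boxtimes\mathbf w=\bigvee_{i=1}^n(a_i+w_i).$$

The template $\mathbf t\in\mathbb R_{-\infty}^n$ has $s$ finite entries, where $1\le s\le n$. A pair $(\mathbf a,d)$ is *generated* by $\mathbf t$ if $d=\mathbf a\boxtimes\mathbf t$. A weight vector $\mathbf w$ *recalls* the pair if $d=\mathbf a\boxtimes\mathbf w$.

At iteration $k=0,1,\dots$, the node receives $\mathbf a^k$, produces an output $c^k$, and is then told $d^k$. It makes an *error* if $c^k\ne d^k$. The error is *low* if $c^k<d^k$ and *high* if $c^k>d^k$. Except in Example 5, all pairs are generated by the same $\mathbf t$. The sequence is otherwise arbitrary and may contain repetitions, so the cyclic presentation of [8] is a special case.

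A rule is *proper* if $c^k=\mathbf a^k\boxtimes\mathbf w(k)$, where $\mathbf w(k)$ is chosen before $\mathbf a^k$ is seen. These are the rules which keep the architecture (1.1). A proper rule has *running recall* if, for every $k$, the weights $\mathbf w(k)$ recall pairs $0,\dots,k-1$. An *unrestricted* rule may compute its output in any way. For a randomized rule we count the expected number of errors on a fixed sequence.

None of our rules is told $s$, while our lower bounds hold even when $s$ is known. Summing an upper bound over the nodes bounds the number of wrong pixel values produced by the whole net.

## 3. The theory of a single node

To a pair $(\mathbf a,d)$ we attach the vector $\mathbf x$ with $x_i=d-a_i$. Then

$$\mathbf a\boxtimes\mathbf w-d=\bigvee_{i=1}^n(w_i-x_i).\tag{3.1}$$

Thus the output is too high exactly when $w_i>x_i$ for some $i$, and too low exactly when $w_i<x_i$ for all $i$. If the pair is generated by $\mathbf t$, then $\mathbf t\le\mathbf x$ and $t_i=x_i$ for at least one $i$. We call such an $i$ a *witness* of the pair.

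The principal solution is

$$\mathbf u(k)=\bigwedge_{m<k}\mathbf x^m,\qquad \mathbf u(0)=(\infty,\dots,\infty).$$

The following facts are standard [7].

**Lemma 1.** *We have $\mathbf t\le\mathbf u(k)$ for all $k$. Moreover, for $m<k$:*

*(a) if $i$ is a witness of pair $m$, then $u_i(k)=t_i=x_i^m$;*

*(b) if $\mathbf w\le\mathbf u(k)$ and $w_i=x_i^m$ for some $i$, then $\mathbf w$ recalls pair $m$.*

*Proof.* For $m<k$ we have $\mathbf t\le\mathbf u(k)\le\mathbf x^m$. This gives (a), and together with (3.1) it gives (b). □

In particular, $\mathbf u(P)$ recalls $P$ pairs. Now take $\mathbf t=(0,-\infty)$ and $\mathbf a^k=(0,-1/(k+1))$, so that $d^k=0$. For $k\ge1$ we have $\mathbf u(k)=(0,1/k)$, and its output is $1/k-1/(k+1)>0$. The rule of [8], with threshold $0$ and initial weights $(0,2)$, produces the same weights. Both methods err on every one of these pairs, because they keep using a weight which the data keep contradicting.

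Our lower bounds come from one family of templates. Choose integers $v_0>v_1>\dots>v_s\ge0$ and distinct indices $i_1,\dots,i_s$. The corresponding *staircase* template has $t_{i_r}=v_r$ for $r=1,\dots,s$, and $t_i=-\infty$ elsewhere. Put

$$R_r=\{1,\dots,n\}\setminus\{i_1,\dots,i_{r-1}\}.$$

For $A\subseteq R_r$, let $\mathbf a_r(A)$ be the input with value $1$ on $A$, value $0$ on $R_r\setminus A$, and value $-v_0$ outside $R_r$.

**Lemma 2.** *For a staircase template, $\mathbf a_r(A)\boxtimes\mathbf t$ equals $v_r+1$ if $i_r\in A$, and equals $v_r$ otherwise.*

*Proof.* The index $i_r$ contributes the stated value. Indices outside $R_r$ contribute negative values. The other indices in $R_r$ contribute at most $1+(v_r-1)$. □

These inputs and outputs do not depend on the steps after the $r$th. We may therefore build a staircase in stages while a rule is running. Write

$$\pi_r=(\mathbf a_r(\emptyset),v_r),\qquad \pi_{r,i}=(\mathbf a_r(\{i\}),v_r)\quad(i\in R_r).$$

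By Lemma 2, the staircase generates $\pi_r$ and every $\pi_{r,i}$ with $i\ne i_r$.

**Lemma 3.** *Let $C\subseteq R_r$. Suppose that $\mathbf w$ recalls $\pi_1$, $\pi_r$, and $\pi_{r,i}$ for all $i\in R_r\setminus C$. Then $\mathbf w$ fails to recall $\pi_{r,i}$ for some $i\in C$.*

*Proof.* Recall of $\pi_1$ gives $w_i\le v_1<v_0$ for all $i$. Hence the maximum on $\pi_r$ is attained in $R_r$, and $w_i=v_r$ for some $i\in R_r$. The output on $\pi_{r,i}$ is then at least $v_r+1$. This pair is not recalled, so $i\in C$. □

## 4. Examples of learning rules

We give five rules. The first attains the optimal error bound for deterministic proper rules and stores only its weights. The second attains the same bound with running recall, and the third has running recall with linear storage. The last two concern wider classes of rules and of data. We omit the iteration number when no confusion can result.

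**Example 1. Learning by Disconnection.** The rule of [8] lowers a weight that is too large. Here such a weight is disconnected, and it is restored only when the output is too low. All weights start at $-\infty$ and change according to Figure 1.

| Rule | Condition | New value of $w_i$ |
|---|---|---|
| 1 | $w_i>x_i$ | $-\infty$ |
| 2 | $c<d$ and $w_i=-\infty$ | $x_i$ |
| 3 | otherwise | unchanged |

*Figure 1. Weight changes for Example 1.*

Call a weight *exact* if $w_i=t_i\ne-\infty$.

**Lemma 4.** *An exact weight never changes, and each low error creates a new exact weight.*

*Proof.* The first claim follows from $\mathbf t\le\mathbf x$. The same inequality shows that every finite weight satisfies $w_i\ge t_i$. At a low error, a witness $i$ has $w_i<x_i=t_i$. Hence $w_i=-\infty$, and rule 2 makes this weight exact. □

**Theorem 1.** *The rule of Figure 1 makes at most $B(n,s)$ errors, and its weights change only at errors.*

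*Proof.* By Lemma 4 there are at most $s$ low errors, and just after the $r$th there are at most $n-r$ finite weights which are not exact. Each high error disconnects at least one of these, and no weight becomes finite before the next low error. No high error precedes the first low error. The total is therefore at most $\sum_{r=1}^s(1+n-r)$. The last claim follows from (3.1). □

**Example 2. One-Pass Learning with the Optimal Error Bound.** Disconnecting a weight may destroy the recall of an earlier pair. To prevent this, we record which connections are responsible for each pair.

The node keeps the principal solution $\mathbf u$, a set $H$ of connected indices, and a family $\mathcal F$ of subsets of $H$. Initially $H$ and $\mathcal F$ are empty. The weights are

$$w_i=\begin{cases}u_i& i\in H,\\ -\infty& i\notin H.\end{cases}\tag{4.1}$$

After each pair the node performs three steps.

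> **Step 1.** Let $D=\{i:x_i<u_i\}$. Delete the elements of $D$ from $H$ and from every member of $\mathcal F$. Replace $\mathbf u$ by $\mathbf u\wedge\mathbf x$.
>
> **Step 2.** Add the set $\{i\in H:u_i=x_i\}$ to $\mathcal F$.
>
> **Step 3.** If some member of $\mathcal F$ is empty, *refresh*: put $H=\{1,\dots,n\}$ and discard all members of $\mathcal F$.

The set $H$ grows only at a refresh, and $u_i$ cannot change without $i$ being deleted in Step 1. An index with $u_i=t_i$ never again belongs to $D$. Hence exact weights are permanent, as before.

**Lemma 5.** *The rule has running recall.*

*Proof.* Since $\mathbf w\le\mathbf u$, we may apply Lemma 1(b). Consider a pair presented no later than the most recent refresh. Its witness received an exact weight at that refresh and still has it, so the pair is recalled.

A later pair, say pair $m$, has a set in $\mathcal F$. This set is nonempty, since there has been no further refresh. Each of its elements $i$ satisfies $w_i=u_i=x_i^m$, so this pair is also recalled. □

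**Lemma 6.** *Each refresh creates a new exact weight.*

*Proof.* The empty set which causes the refresh belongs to a pair presented since the preceding refresh, if there was one. Let $i$ be a witness of this pair. After Step 1 for that pair we had $u_i=x_i=t_i$. If $i$ had then belonged to $H$, it would have entered the set in Step 2 and could never have been deleted. So $i$ was outside $H$, and it has remained outside until now. The refresh connects it with weight $t_i$. □

**Theorem 2.** *Let $P$ pairs, in any order, be generated by a template with $s$ finite entries. The rule of Example 2 satisfies*

$$d^m=\mathbf a^m\boxtimes\mathbf w(k)\qquad\text{for all }0\le m<k\le P.$$

*It makes at most $\min\{P,B(n,s)\}$ errors and can be carried out in $O(nP)$ operations in total.*

*Proof.* The displayed statement is Lemma 5. At a low error, $u_i<x_i$ for all $i\in H$, so Step 2 adds the empty set and a refresh follows. At a high error, Step 1 deletes from $H$ an index whose weight is not exact.

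By Lemma 6 there are at most $s$ refreshes, and after the $r$th at most $n-r$ indices in $H$ have weights which are not exact. Before the first refresh, $H$ is empty. Hence there are at most $s+\sum_{r=1}^s(n-r)=B(n,s)$ errors.

For the running time, store the size of each member of $\mathcal F$ and, for each index, a list of the members containing it. Each of the at most $nP$ memberships is created once and removed at most once. □

The number $3P-2$ in [8] is sharp for one particular rule. The bound of Theorem 2 is sharp for all deterministic rules on this architecture.

**Theorem 3.** *For every deterministic proper rule and every $1\le s\le n$, there are a template with $s$ finite entries, all in $\{0,\dots,2s-1\}$, and a sequence of integer pairs generated by it, on which the first $B(n,s)$ outputs are all wrong.*

*Proof.* Put $v_0=2s$. We build a staircase in $s$ stages.

Stage $r$ opens with the input $\mathbf a_r(\emptyset)$. Choose $v_r\in\{v_{r-1}-1,v_{r-1}-2\}$ different from the rule's output, so that $\pi_r$ causes an error. Set $C=R_r$. While $|C|\ge2$, proceed as follows.

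If the current weights fail on one of the pairs in the hypothesis of Lemma 3, present that pair again. Otherwise, Lemma 3 gives an $i\in C$ for which they fail on $\pi_{r,i}$. Present this pair and delete $i$ from $C$.

When one index remains, call it $i_r$ and end the stage.

Every presentation is an error, and a completed stage $r$ contains at least $n-r+1$ presentations. The process therefore lasts for at least $B(n,s)$ presentations. Stop it there. If the current stage is unfinished, choose $i_r\in C$, and complete the staircase with steps of size one. By Lemma 2, this template generates all the pairs presented. □

Intuitively, each finite template value has to be located among the connections not yet accounted for. A deterministic proper rule can be made to eliminate these candidates one at a time.

**Example 3. One-Pass Learning with Linear Storage.** The family $\mathcal F$ may become large. We now replace it by integer *votes* $q_1,\dots,q_n$ and a counter $z$, all initially zero. Write $q(A)=\sum_{i\in A}q_i$. The weights are given by (4.1) with $H=\{i:q_i>0\}$.

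> **Step 1.** Let $D=\{i:x_i<u_i\}$. Add $q(D)$ to $z$, set the votes on $D$ to zero, and replace $\mathbf u$ by $\mathbf u\wedge\mathbf x$.
>
> **Step 2.** Let $S=\{i:u_i=x_i\}$. If $q(S)<2n$, *promote*: double the votes on $S$.
>
> **Step 3.** If a promotion has just occurred, or if $z\ge2n$, *refresh*: change every zero vote to $1$ and set $z=0$.

Each iteration takes $O(n)$ operations. Apart from $\mathbf u$, only $n+1$ integers smaller than $4n$ are kept between iterations.

The same state also defines a weighted order statistic, which we call the *rank output*:

$$\hat c=\max\{\theta\in\mathbb R:\ q(\{i:a_i+w_i\ge\theta\})\ge2n\},\tag{4.2}$$

with $\hat c=-\infty$ if there is no such $\theta$. Put $\ell=2+\lceil\log_2n\rceil$.

**Lemma 7.** *There are at most $4s\ell$ refreshes.*

*Proof.* Charge each promotion to a witness $i$ of the current pair. This index lies in $S$ and never again lies in $D$, so its vote never again decreases. In the current iteration, its vote either goes from $0$ to $1$ or is doubled from a positive value below $2n$. Hence $i$ is charged at most $1+\lceil\log_2 2n\rceil=\ell$ times. The number $p$ of promotions is therefore at most $s\ell$.

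Let $p'$ be the number of refreshes without a promotion. A promotion creates fewer than $2n$ votes, and a refresh creates at most $n$. Each of the $p'$ refreshes requires that at least $2n$ votes have been destroyed since the preceding refresh. Therefore $2np'\le3np+np'$, and so $p+p'\le4p$. □

**Lemma 8.** *The weights have running recall.*

*Proof.* Pairs presented no later than the most recent refresh are treated as in Lemma 5. A later pair $m$ caused no promotion, so its set $S$ held at least $2n$ votes. Fewer than $2n$ votes have been destroyed since the refresh. Hence some $i\in S$ has kept a positive vote throughout, and it satisfies $w_i=x_i^m$. Now apply Lemma 1(b). □

**Theorem 4.** *The proper rule of Example 3 has running recall and makes at most $4sn\ell$ errors. Its rank output makes at most $4s\ell$ errors.*

*Proof.* Running recall is Lemma 8. A low error of the dilation output gives $q(S)=0$ and causes a refresh. A high error deletes an index from $H$. Just after a refresh at least one weight is exact, so at most $n-1$ indices are deleted before the next refresh. Hence there are at most $n$ errors per refresh.

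If $\hat c>d$, then indices holding at least $2n$ votes lie in $D$, and a refresh follows. If $\hat c<d$, then $q(\{i:w_i\ge x_i\})<2n$ before the update, so a promotion and a refresh follow. Both bounds now follow from Lemma 7. □

Since $B(n,s)\ge sn/2$, the first bound is within a factor $8\ell$ of the optimum.

**Example 4. Randomized and Unrestricted Rules.** The rank output shows that Theorem 3 depends on the form of the output. We now find how much can be gained by changing this form or by randomizing. Put

$$\Lambda=\ln\frac{n!}{(n-s)!}.$$

The geometric mean of $n,\dots,n-s+1$ is at least $(n!)^{1/n}\ge n/e$, so

$$s(\ln n-1)\le\Lambda\le s\ln n.$$

Fix $0<\varepsilon<1$. The node keeps $\mathbf u$ and a finite collection of weight vectors with positive masses. Initially there is one vector, $(-\infty,\dots,-\infty)$, of mass $1$. After a pair, a vector $\mathbf w$ of mass $\mu$ with $r$ finite entries is treated as in Figure 2. Masses arriving at the same vector are added, and then $\mathbf u$ is updated.

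| Condition | Action |
|---|---|
| $\mathbf a\boxtimes\mathbf w=d$ | Keep $\mathbf w$ with its mass. |
| $\mathbf a\boxtimes\mathbf w>d$ | Discard $\mathbf w$. |
| $\mathbf a\boxtimes\mathbf w<d$ | For each $i$ with $w_i=-\infty$ and $x_i\le u_i$, make a copy of $\mathbf w$ with $i$th entry $x_i$ and mass $\varepsilon\mu/(n-r)$. Discard $\mathbf w$. |

*Figure 2. Changes of mass for Example 4.*

Every vector in the collection recalls all past pairs. Indeed, a new copy lies between its parent and the updated $\mathbf u$, and it agrees with the current $\mathbf x$ in one entry. Each finite entry is some $x_i^m$ and is at most $u_i$, so it equals $u_i$. Hence there are at most $2^n$ vectors.

Let $p_k(y)$ be the fraction of the total mass which gives output $y$ on $\mathbf a^k$. Define

$$h(\xi)=-\ln\bigl(1-(1-\varepsilon)\xi\bigr),\qquad0\le\xi\le1.$$

This function is increasing and convex, and $h(0)=0$.

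**Lemma 9.** *The collection is never empty, and*

$$\sum_k h\bigl(1-p_k(d^k)\bigr)\le\Lambda_\varepsilon:=\Lambda+s\ln(1/\varepsilon).$$

*Proof.* We claim that there is always a vector $\mathbf w$ whose finite entries, say $r$ in number, are all exact, and whose mass is at least $\varepsilon^r(n-r)!/n!$. This holds initially. Such a vector satisfies $\mathbf w\le\mathbf t$, so its output is never too high. If its output is too low, a witness $i$ has $w_i=-\infty$ and $x_i=t_i\le u_i$. The corresponding copy then satisfies the claim with $r+1$ in place of $r$.

Since $r\le s$, the total mass is always at least $e^{-\Lambda_\varepsilon}$. Iteration $k$ multiplies the total mass by at most $p+\varepsilon(1-p)=e^{-h(1-p)}$, where $p=p_k(d^k)$. Taking logarithms finishes the proof. □

**Lemma 10.** *For each $k$, the numbers*

$$\varphi_k(y)=\max\left\{0,\ 1-\frac{h(1-p_k(y))}{2h(1/2)}\right\}$$

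*have sum at most $1$.*

*Proof.* Convexity gives $h(\xi)\ge2\xi\,h(1/2)$ for $\xi\ge1/2$. In particular, $\varphi_k(y)=0$ when $p_k(y)=0$. Let $m$ be the number of values $y$ with $\varphi_k(y)>0$. The case $m\le1$ is clear. For $m\ge2$, Jensen's inequality over these values gives

$$\sum_y h(1-p_k(y))\ge m\,h(1-1/m)\ge2(m-1)h(1/2).$$

Hence $\sum_y\varphi_k(y)\le m-(m-1)=1$. □

**Theorem 5.** *Let $n\ge3$ and $1\le s\le n$. For each class of rules below, the optimal worst-case expected number of errors, over sequences of arbitrary length, lies between $\kappa\Lambda$ and $\kappa\Lambda+O(s\ln\ln n)$, with an absolute implied constant.*

| Class of rules | $\kappa$ |
|---|---|
| deterministic, unrestricted | $1/\ln2$ |
| randomized, proper | $1$ |
| randomized, unrestricted | $1/(2\ln2)$ |

*Thus each optimum is $(\kappa+o(1))\,s\ln n$ as $n\to\infty$, uniformly in $s$. The upper bound for randomized proper rules is attained with running recall.*

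*Proof of the upper bounds.* We apply Lemma 9 to three ways of producing an output.

The deterministic rule outputs a value $y$ maximizing $p_k(y)$. At an error we have $p_k(d^k)\le1/2$, so there are at most $\Lambda_\varepsilon/h(1/2)$ errors.

The randomized proper rule draws $\mathbf w(k)$ with probability proportional to mass. It errs with probability $1-p_k(d^k)$. Since $h(\xi)\ge(1-\varepsilon)\xi$, the expected total is at most $\Lambda_\varepsilon/(1-\varepsilon)$.

The randomized unrestricted rule outputs each $y$ with probability at least $\varphi_k(y)$, as Lemma 10 permits. The expected total is at most $\Lambda_\varepsilon/(2h(1/2))$.

Finally, $h(1/2)=\ln2-\ln(1+\varepsilon)$. Take $\varepsilon=1/(2\ln n)$ and use $\varepsilon\Lambda\le s/2$.

*Proof of the lower bounds.* For unrestricted rules, put $v_0=2s$. Stage $r$ opens with $\mathbf a_r(\emptyset)$, for which we allow the two answers $v_r=v_{r-1}-1$ and $v_r=v_{r-1}-2$. Then take a set of $2^{\lfloor\log_2|R_r|\rfloor}$ candidates for $i_r$ in $R_r$. Repeatedly present $\mathbf a_r(A)$, where $A$ is half of the remaining candidates, until one remains. By Lemma 2, two answers are possible each time, and each leaves half of the candidates.

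This gives a complete binary tree of depth

$$\sum_{r=1}^s\bigl(1+\lfloor\log_2(n-r+1)\rfloor\bigr)\ge\Lambda/\ln2,$$

every path of which is generated by a staircase. A deterministic rule errs at every step of some path. On a uniformly random path, any rule errs with probability at least $1/2$ at each step. Hence some fixed path forces an expectation of at least half the depth.

For randomized proper rules, fix an integer $L\ge2$ and put $v_0=sL$. We adapt the proof of Theorem 3. All probabilities refer to the rule run on the pairs already chosen, so the resulting sequence is not random.

At the opening of stage $r$, choose $v_r\in\{v_{r-1}-1,\dots,v_{r-1}-L\}$ so that the rule errs with probability at least $1-1/L$. While $|C|\ge2$, the hypothesis of Lemma 3 lists at most $n$ pairs. If the weights fail on one of them with probability at least $1/(Ln)$, present it again. Should this happen infinitely often, the expected number of errors is unbounded and we are done.

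When no such pair exists, the hypothesis of Lemma 3 holds with probability at least $1-1/L$. So, for some $i\in C$, the weights fail on $\pi_{r,i}$ with probability at least $(1-1/L)/|C|$. Present this pair and delete $i$ from $C$. Stage $r$ then contributes at least

$$\left(1-\frac1L\right)\sum_{m=1}^{n-r+1}\frac1m\ \ge\ \left(1-\frac1L\right)\ln(n-r+1)$$

expected errors. Sum over $r$ and let $L\to\infty$. □

**Example 5. Learning from Noisy and Corrupted Data.** We now allow arbitrary pairs in $\mathbb R^n\times\mathbb R$, so exact recall may be impossible. Fix a tolerance $\eta\ge0$, known to the rule. Relative to a template $\mathbf t$, call a pair *corrupted* if $|d-\mathbf a\boxtimes\mathbf t|>\eta$. In this example, a low error means $c<d-2\eta$ and a high error means $c>d+2\eta$.

Each connection keeps a stack of numbers, initially empty. Its weight is the top entry, or $-\infty$ if the stack is empty. The stacks change according to Figure 3.

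| Condition | Action |
|---|---|
| low error | Push $x_i$ on stack $i$, for every $i$. |
| high error | Choose one $i$ with $w_i>x_i+2\eta$ and pop stack $i$. |
| otherwise | Do nothing. |

*Figure 3. Stack changes for Example 5.*

At each low error on an uncorrupted pair, choose one index $i$ attaining $\mathbf a\boxtimes\mathbf t$, and call the entry pushed on stack $i$ *good*.

**Lemma 11.** *At most $s$ good entries are present at any time, and a good entry can be popped only at a corrupted pair.*

*Proof.* A good entry on stack $i$ lies within $\eta$ of the finite number $t_i$. By (3.1), each entry of a stack exceeds the one below it by more than $2\eta$. So each of the $s$ stacks with finite $t_i$ holds at most one good entry, and the other stacks hold none.

At an uncorrupted pair we have $t_i\le x_i+\eta$ for all $i$. A good entry on stack $i$ is then at most $x_i+2\eta$, and it is not popped. □

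**Theorem 6.** *Let $\mathbf t$ have $s$ finite entries, and suppose that at most $K$ pairs are corrupted. The rule of Figure 3, which is not told $K$, has $|c^k-d^k|>2\eta$ for at most*

$$sn+(n+1)K$$

*values of $k$. For $\eta=0$, every deterministic proper rule can be forced to make $B(n,s)+nK$ errors under these assumptions.*

*Proof.* Consider any finite initial part of the sequence. Let $U$ be the number of low errors, and let $g\le s$ be the number of good entries left at the end. Each low error either occurs at a corrupted pair or creates a good entry. Each good entry that was popped accounts for its own corrupted high error. Hence $U\le g+K$.

There are $nU$ pushes, so there are at most $nU-g$ high errors. The total number of errors is at most

$$(n+1)U-g\le ng+(n+1)K.$$

For the lower bound, we modify stage 1 in the proof of Theorem 3. By Lemma 3 with $C=\emptyset$, every weight vector fails on one of $\pi_1,\pi_{1,1},\dots,\pi_{1,n}$. After the opening error, keep presenting such a pair. Stop just before a presentation that would leave every $\pi_{1,i}$ shown more than $K$ times.

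If this never happens, there are arbitrarily many errors, and we may take for $i_1$ an index whose pair was shown at most $K$ times. Otherwise, one pair $\pi_{1,i}$ has been shown exactly $K$ times and the other $n-1$ at least $K+1$ times each. Put $i_1=i$. Only those $K$ presentations are corrupted, and the stage contains at least

$$1+K+(n-1)(K+1)=n+nK$$

errors. The remaining stages are unchanged and use no corrupted pairs. □

For $\eta=0$, the two bounds in Theorem 6 differ by a factor of at most $2$.

**Some general remarks.**

Negating inputs, outputs and weights gives the corresponding results for erosion. For an invariant template with wrap-around at the boundary, every pixel of every image supplies a pair for the same vector $\mathbf t$. If the pixels are processed in turn with shared weights, Theorem 2 bounds the total number of wrong pixels by $B(n,s)$, whatever the size and number of the images. As in [8], the weights need not become equal to $\mathbf t$, since the data may not determine it.

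One might hope for similar bounds for the generalized opening network of [8]. It has hidden values $\zeta_m=\bigwedge_i(a_i-t_{im})$ and outputs $b_i=\bigvee_m(\zeta_m+t_{im})$. With real template values, no such bound exists.

**Proposition 1.** *For generalized openings with three pixels, three hidden nodes and entries in $\mathbb R_{-\infty}$, every deterministic rule can be forced to err on every pair of an infinite noise-free sequence.*

*Proof.* Let the columns of the template be $(0,-\theta,-\infty)$, $(0,-\infty,0)$ and $(-\infty,0,-\infty)$. For $\alpha<\beta$, the input $(\beta,0,\alpha)$ has output

$$\bigl(\alpha\vee(\beta\wedge\theta),\ 0,\ \alpha\bigr).$$

Suppose that all $\theta$ in a closed interval of positive length agree with the past pairs, and let $\alpha$ and $\beta$ trisect this interval. The first output entry is $\alpha$ on the left third and $\beta$ on the right third. Keep one of these two thirds on which the rule is wrong, and repeat. The nested intervals have a common point $\theta$, which generates the whole sequence. □

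## 5. Conclusions

On noise-free data, a dilation node can recall all its training pairs after one pass while making a number of errors that depends only on its connections and the support of the template. For deterministic proper rules, the optimal number is exactly $sn-s(s-1)/2$. Randomization or a different output function lowers it to order $s\log n$, with the leading constants of Theorem 5.

Two questions of efficiency remain. We do not know whether running recall and $O(sn)$ errors can be achieved together by a deterministic proper rule with $O(n)$ storage. Also, the rules of Example 4 may keep $2^n$ vectors, and we do not know whether their leading constants can be reached in polynomial time.
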